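\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\def\bp{\boldsymbol{p}}
\def\bq{\boldsymbol{q}}
\def\bx{\boldsymbol{x}}
\def\ba{\boldsymbol{a}}
\def\bz{\boldsymbol{\zeta}}
\def\bpi{\boldsymbol{\pi}}
\def\bX{\mathbf{X}}
\def\XX{\mathbb{X}}
\def\EE{\mathbb{E}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cM{\mathcal{M}}
\def\sP{\mathsf{P}}
\def\sG{\mathsf{G}}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Optimal Sampling Rates of Mixed Residual Methods for Elliptic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Mixed residual method, neural networks, duality, Monte Carlo quadrature, minimax rate}
\subjclass[2020]{65N12, 65N15, 65C05.}

\begin{abstract}
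We determine how many random samples the deep mixed residual method (MIM) needs to solve $-\Delta u+\omega u=f$ with a Dirichlet, Neumann or Robin condition on a smooth domain in $\mathbb R^d$. For $H^3$ solutions, Gu, Fang, Sun and Du bounded the $H^1$ error by a power $N^{-c/(d\log d)}$ of the sample size. For $d\ge3$ and any $\mu\in(0,1)$, we prove the rate $N^{-2/(d+2+\mu)}$ for every near minimizer of the same empirical loss over a class of shallow tanh or logistic networks. Reweighting the samples by factors in $[1/2,3/2]$ gives $N^{-2/(d+\mu)}$. A stochastic natural gradient iteration gives $N^{-2/d}$, with no logarithmic loss and no hypothesis on the optimization error. No algorithm that uses $N$ values of $f$ has a better rate. The exact rate is obtained for every dimension and every integer smoothness, and $\nabla\omega$ need not be small.
\end{abstract}
\maketitle

\section{Introduction}

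Neural networks give mesh-free trial functions for partial differential equations. The deep Ritz method (DRM) \cite{EY}, the deep Galerkin method \cite{SS} and physics informed neural networks (PINNs) \cite{RPK} all train a network on a loss evaluated at sample points. A basic question about any such method is how fast the error decreases with the number $N$ of points.

The mixed residual method (MIM) \cite{LZCC} treats the solution and its gradient as separate unknowns and minimizes the squared residual of the resulting system. Dirichlet, Neumann and Robin conditions then become algebraic constraints, which can be built into the network \cite{LWDC}. For solutions in Barron spaces, MIM was analyzed in \cite{LTYZ,BGL}. The work closest to ours is that of Gu, Fang, Sun and Du \cite{GFSD}. For $H^3$ solutions on a convex domain, and under a smallness condition on the gradient of the coefficient, they obtain $H^1$ error $\epsilon$ from $N=C\epsilon^{-4-\mathcal D(22d+16)/(1-\mu)}$ samples. Here $\mathcal D=C\log(d+1)$ is the depth and $\mu\in(0,1)$.

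Sharper results exist for related methods. Lu et al.\ \cite{Lu} give fast rates for DRM and PINNs with noisy data, and $H^2$ estimates for tanh PINNs appear in \cite{TFZZ,LMS}. For exact data and a right-hand side of smoothness $s$, Liu, Mao and Xu \cite{LMX} reach the optimal rate $N^{-s/d}$ in the residual norm, using linearized networks on the sphere. With deterministic points this rate cannot be improved by passing to the $H^1$ error \cite{Vyb,BDPS}. With random points it can: Heinrich \cite{Hei} determined the optimal exponents of randomized approximation in negative Sobolev norms and applied them to weak solutions. To our knowledge, these exponents have not been established for MIM or for another neural residual minimization method.

In this article we show that MIM attains them. The analysis differs from \cite{GFSD} in three ways. (i) At the optimal rate the $H^1$ error is much smaller than the square root of the loss, so we estimate it by duality, as is done for least-squares finite elements \cite{CK}. (ii) Duality needs Galerkin orthogonality, which a nonlinear network class lacks. We recover it approximately, because a wide network class is almost convex. (iii) The quadrature error must then be small in a negative norm. We replace Rademacher complexity by a variance estimate, and we make the quadrature almost exact on products of networks.

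\subsection{Results and Comparisons}
We describe the results in the setting of \cite{GFSD}, where $f\in H^1(\Omega)$ and the exact solution $u_e$ lies in $H^3(\Omega)$, and we take $d\ge3$. Let $\mu\in(0,1)$ and let $\epsilon>0$ be small. Let $\mathcal P$ be the class \eqref{class} with $K=\epsilon^{-1/2}$. Its networks have one hidden layer of any width $\mathfrak n\ge\epsilon^{-(d+\mu)/2}$ per output, and all their weights are trainable. If a solver $\cA$ has optimization error $\mathcal E_{opt}\le\epsilon^2$, then
\[
\EE\|u_{\cA}-u_e\|_{H^1(\Omega)}\le C\epsilon
\]
in each of the following cases (Theorem \ref{thm:main}):
\begin{itemize}
\item[(a)] the empirical loss is that of \cite{GFSD}, and $N\ge\epsilon^{-(d+2+\mu)/2}$;
\item[(b)] the same independent uniform samples carry the weights \eqref{weights}, which lie in $[1/2,3/2]$ and do not depend on the equation, and $N\ge\epsilon^{-(d+\mu)/2}$.
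\end{itemize}
Theorem \ref{thm:ngd} removes both $\mu$ from the sample size and the hypothesis on $\mathcal E_{opt}$. It reaches error $\epsilon$ from $N=C\epsilon^{-d/2}$ samples by $O(\log N)$ natural gradient steps on the output layer, with a scalar weight on one term of the loss. Theorem \ref{thm:lower} shows that this order is optimal.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Method & Boundary condition & $H^1$ error\\
\midrule
MIM \cite{GFSD} & all three & $N^{-1/(4+\mathcal D(22d+16)/(1-\mu))}$\\
DRM, noisy data \cite{Lu} & Dirichlet & $N^{-2/(d+4)}$, up to logarithms\\
MIM, equal weights (this paper) & all three & $N^{-2/(d+2+\mu)}$\\
MIM, calibrated weights (this paper) & all three & $N^{-2/(d+\mu)}$\\
MIM, natural gradient (this paper) & all three & $N^{-2/d}$\\
\midrule
Any deterministic method & all three & at least $cN^{-1/d}$\\
Any randomized method & all three & at least $cN^{-2/d}$\\
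\bottomrule
\end{tabular}
\medskip
\caption{Rates for neural solvers, and lower bounds, when $u_e\in H^3(\Omega)$ and $d\ge3$.}\label{tab}
\end{table}

Table \ref{tab} compares the rates. We need neither convexity of $\Omega$ nor the condition $\|\nabla\omega\|_{L^\infty}<c_\omega^{3/2}$ of \cite{GFSD}, and the theorems also cover $H^2$ solutions. Our class bounds hidden and output weights separately, whereas \cite{GFSD} uses one common bound. The tolerance stated there is $\mathcal E_{opt}\le\epsilon$, but its error decomposition contains $\mathcal E_{opt}^{1/2}$ and so also calls for $\epsilon^2$. The calibrated weights and the natural gradient use exact integrals that do not involve $f$. Optimality refers to the number of values of $f$.

Section \ref{sec:setting} defines the networks and the method. Section \ref{sec:main} proves the convergence rate, using a statistical estimate derived in Section \ref{sec:sta}. Section \ref{sec:opt} treats the natural gradient iteration and the lower bound, and Section \ref{sec:end} concludes.

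\section{Neural Network and Mixed Residual Method}\label{sec:setting}

Let $d\ge1$, and let $\Omega\subset[0,1]^d$ be a domain with $C^\infty$ boundary and outer normal $\nu$. We write $\|\cdot\|_m$ for the norm of $H^m(\Omega)$, and $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$. For scalar or vector functions, set
\[
\|\psi\|_{-1}=\sup\{(\psi,\phi):\phi\in H^1(\Omega),\ \|\phi\|_1\le1\}.
\]
Stein's extension followed by a cutoff gives a linear extension operator $\mathsf E$ to the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, bounded in every $H^m$, $m\ge0$.

We consider the equation
\begin{equation}\label{pde}
-\Delta u+\omega u=f\quad\text{in }\Omega,
\end{equation}
with either $u=g$ or $\partial_\nu u+\alpha u=g$ on $\partial\Omega$. The constant $\alpha$ is positive in the Robin case and is zero otherwise.

\begin{assumption}\label{ass}
For an integer $s\ge0$, we have $f\in H^s(\Omega)$, $\omega\in W^{\max(s,2),\infty}(\Omega)$ and $\omega\ge c_\omega>0$. The datum $g$ is the trace of a given $\tilde g\in H^{s+2}(\Omega)$.
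\end{assumption}

This is assumed throughout, so that $u_e\in H^{s+2}(\Omega)$. Fix $\mu\in(0,1)$. Constants $c,C>0$ may depend on $d,\Omega,\omega,\alpha,s,\mu$ and on an upper bound for $\|f\|_s+\|\tilde g\|_{s+2}$. The resolution parameter $K$ is always taken larger than such a constant, and
\[
K_i=K^{1+i\mu/(4d)},\qquad i=0,1,2,3.
\]

\subsection{Neural Network with modified layer}
Let $\rho$ be the logistic function or $\tanh$. Define
\[
\mathcal N(\mathfrak n,a,B)=\Big\{\sum_{i=1}^{\mathfrak n}c_i\rho(\ba_i\cdot\bx+b_i):\ |\ba_i|_1\le a,\ |b_i|\le3a,\ \sum_i|c_i|\le B\Big\}.
\]
We impose the boundary condition in the manner of \cite{LWDC}. Choose $\bz\in C^\infty(\overline\Omega)^d$ such that $\bz=\nu$ on $\partial\Omega$, the function $\delta=1-|\bz|^2$ is positive in $\Omega$, and $\nabla\delta\ne0$ on $\partial\Omega$. For example, let $\bz=-\chi(\varrho)\nabla\varrho$, where $\varrho$ is the distance to $\partial\Omega$ and $\chi$ is smooth, nonincreasing and supported near $0$, with $\chi(0)=1$ and $\chi'(0)<0$. The modified layer maps a network output $(v,\bq)$ to $\cM(v,\bq)+G$, where
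\[
\begin{aligned}
\cM(v,\bq)&=(\delta v,\ \bq),&G&=(\tilde g,0)&&\text{(Dirichlet)},\\
\cM(v,\bq)&=\big(v,\ \bq-(\bz\cdot\bq+\alpha v)\bz\big),&G&=(0,\tilde g\bz)&&\text{(Neumann, Robin)}.
\end{aligned}
\]
Let $\XX$ consist of the pairs $w=(w^u,w^p)\in H^1(\Omega)\times H(\dv;\Omega)$ that satisfy the homogeneous condition, which is $w^u=0$ or $w^p\cdot\nu+\alpha w^u=0$ on $\partial\Omega$. Put
\[
[w]_m^2=\|w^u\|_{m+2}^2+\|w^p\|_{m+1}^2 .
\]
The map $\cM$ sends smooth pairs into $\XX$. Its pointwise inverse is $(w^u/\delta,w^p)$ in the Dirichlet case. In the other cases it is $(w^u,\tilde\bp+\bz(\bz\cdot\tilde\bp)/\delta)$, with $\tilde\bp=w^p+\alpha w^u\bz$. Each numerator vanishes on $\partial\Omega$. Hardy's inequality $\|\psi/\delta\|_m\le C_m\|\psi\|_{m+1}$ for $\psi\in H^{m+1}\cap H^1_0$ therefore gives
\begin{equation}\label{hardy}
\|\cM^{-1}w\|_m\le C_m\|w\|_{m+1}\le C_m[w]_m\qquad\text{for smooth }w\in\XX .
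\end{equation}
Our trial functions are $w+G$, with $w$ in the class
\begin{equation}\label{class}
\mathcal P=\cM\Big(\mathcal N(\mathfrak n,K_1,K^{d+4})\times\mathcal N(\mathfrak n,K_2,K^{2d+10})^d\Big),\qquad \mathfrak n\ge K^{d+\mu}.
\end{equation}

\subsection{Mixed Residual Method}
For a pair $w$ define
\[
\sigma(w)=w^p-\nabla w^u,\qquad \tau(w)=w^u-\dv w^p,
\]
\[
Rw=(R_1w,R_2w)=\big(\sqrt\omega\,\sigma(w),\ \tau(w)+(\omega-1)w^u\big).
\]
Let $w_e=(u_e,\nabla u_e)-G\in\XX$, so that $[w_e]_s\le C$. For $(u,\bp)=w+G$,
\[
|R(w-w_e)|^2=\omega|\bp-\nabla u|^2+(-\dv\bp+\omega u-f)^2,
\]
which is the loss density of \cite{GFSD}. Given independent uniform points $\bX_1,\dots,\bX_N$ in $\Omega$, the empirical loss is
\[
\widehat{\mathcal L}(w)=Q|R(w-w_e)|^2,\qquad Q\psi=\frac{|\Omega|}N\sum_{i=1}^N\lambda_i\psi(\bX_i).
\]
A solver returns $(u_\cA,\bp_\cA)=w_\cA+G$ with $w_\cA\in\mathcal P$. Its optimization error is $\mathcal E_{opt}=\widehat{\mathcal L}(w_\cA)-\inf_{\mathcal P}\widehat{\mathcal L}$.

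The usual choice is \emph{equal weights} $\lambda_i=1$. To define \emph{calibrated weights}, let $h=1/K_3$, and partition $\Omega$ into the Voronoi cells of a maximal $h$-separated subset of $\Omega$. Put $\ell=\lceil8d(3d+s+13)/\mu\rceil$, and let $W$ be the space of piecewise polynomials of degree at most $2\ell$. Let $\sP$ denote the mean over $\Omega$, and let $\bpi$ be the column vector of a $\sP$-orthonormal basis of $W$. Take $N$ even, and let $\sP_1,\sP_2$ be the empirical means over the two halves of the sample. With $\sG_j=\sP_j(\bpi\bpi^T)$, set
\begin{equation}\label{weights}
\lambda_i=1-\bpi(\bX_i)^T\sG_j^{-1}(\sP_{3-j}-\sP)\bpi\qquad\text{for $\bX_i$ in half $j$}.
\end{equation}
The calibration \emph{succeeds} if $\|\sG_j-I\|_{op}\le1/2$ for $j=1,2$ and every $\lambda_i$ lies in $[1/2,3/2]$. Otherwise all weights are reset to $1$. This is a cross-fitted control variate rule. Sample splitting for control variates is used in \cite{OGC}, and positive random rules based on least squares are studied in \cite{MN}.

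\section{Proof of Main Result}\label{sec:main}

\subsection{Error Decomposition}
Let $H=H^1_0(\Omega)$ in the Dirichlet case and $H=H^1(\Omega)$ otherwise. The form
\[
b(u,\phi)=(\nabla u,\nabla\phi)+(\omega u,\phi)+\alpha\int_{\partial\Omega}u\phi
\]
is bounded and coercive on $H$. Green's formula gives
\begin{equation}\label{green}
b(w^u,\phi)=(R_2w,\phi)-(\sigma(w),\nabla\phi),\qquad w\in\XX,\ \phi\in H.
\end{equation}
The next lemma is of a standard type for first-order least squares; compare \cite{CLMM}.

\begin{lemma}\label{lem:stab}
The maps $R$ and $(\sigma,\tau)$ are isomorphisms from $\XX$ onto $L^2(\Omega)^{d+1}$. For $w\in\XX$ and $m\ge0$,
\begin{gather}
\|w^u\|_1+\|w^p\|\le C(\|R_1w\|+\|R_2w\|_{-1}),\label{st1}\\
\|w^u\|\le C\|Rw\|_{-1},\label{st2}\\
[w]_m\le C_m(\|\sigma(w)\|_{m+1}+\|\tau(w)\|_m).\label{st3}
\end{gather}
Estimate \eqref{st1} also holds with $(\sigma,\tau)$ in place of $(R_1,R_2)$.
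\end{lemma}

\begin{proof}
Taking $\phi=w^u$ in \eqref{green} gives \eqref{st1}. Since $\dv w^p=\omega w^u-R_2w$, it follows that $\|w\|_{\XX}\le C\|Rw\|$. Given $\sigma$ and $r$ in $L^2$, solve $b(u,\phi)=(r,\phi)-(\sigma,\nabla\phi)$ in $H$. Then $w=(u,\nabla u+\sigma)$ lies in $\XX$ and $Rw=(\sqrt\omega\sigma,r)$. Thus $R$ is an isomorphism, and $(\sigma,\tau)$ is the case $\omega\equiv1$.

For \eqref{st2}, use in \eqref{green} the solution $\phi\in H$ of $b(\cdot,\phi)=(\cdot,w^u)$, which satisfies $\|\phi\|_2\le C\|w^u\|$. For \eqref{st3}, apply elliptic regularity to $-\Delta w^u+w^u=\tau+\dv\sigma$, with the condition $w^u=0$ or $\partial_\nu w^u+\alpha w^u=-\sigma\cdot\nu$.
\end{proof}

For $\xi\in H$ define the lifting $\Lambda\xi=(\xi,\nabla y)\in\XX$, where
\[
-\Delta y+y=0\ \text{ in }\Omega,\qquad \partial_\nu y=-\alpha\xi\ \text{ on }\partial\Omega .
\]
Thus $y=0$ except in the Robin case. Writing $|z|_*=\|\sigma(z)\|+\|\tau(z)\|_1$, we have
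\begin{equation}\label{lift}
\|y\|_{m+2}\le C_m\|\xi\|_{m+1},\qquad |\Lambda\xi|_*\le C\|\xi\|_1 .
\end{equation}
The following decomposition reduces the $H^1$ error to a negative norm of the residual and to the residual tested against one function.

\begin{proposition}\label{prop:dec}
For all $e\in\XX$ and $\xi\in H$,
\[
c\|\xi\|_1^2\le(Re,R\Lambda\xi)+C\big(\|Re\|_{-1}+\|e^u-\xi\|_1\big)\|\xi\|_1 .
\]
\end{proposition}

\begin{proof}
We have $R\Lambda\xi=(\sqrt\omega(\nabla y-\nabla\xi),\ \omega\xi-y)$. Hence \eqref{green} with $\phi=\omega\xi$ reads
\[
b(e^u,\omega\xi)=(Re,R\Lambda\xi)-(\sigma(e),\ \omega\nabla y+\xi\nabla\omega)+(R_2e,y).
\]
By \eqref{lift} and $\omega\in W^{2,\infty}$, the last two terms are at most $C\|Re\|_{-1}\|\xi\|_1$ in absolute value. On the other hand,
\[
b(e^u,\omega\xi)=b(\xi,\omega\xi)+b(e^u-\xi,\omega\xi)\ge c\|\xi\|_1^2-C\big(\|\xi\|+\|e^u-\xi\|_1\big)\|\xi\|_1 .
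\]
Finally, $\|\xi\|\le C\|Re\|_{-1}+\|e^u-\xi\|$ by \eqref{st2}.
\end{proof}

\subsection{Approximation Error}
We first smooth the exact and dual solutions without disturbing their boundary conditions.

\begin{lemma}\label{lem:smooth}
For $L\ge1$ there is a linear map $S_L:L^2(\Omega)\to C^\infty(\overline\Omega)$ such that, for integers $0\le r\le s+1$ and $m\ge r$,
\[
L\|\psi-S_L\psi\|_{-1}+\|\psi-S_L\psi\|+L^{-m}\|S_L\psi\|_m\le C_mL^{-r}\|\psi\|_r .
\]
\end{lemma}

\begin{proof}
Let $S_L\psi$ minimize $\|\psi-t\|^2+L^{-2s-2}\|t\|_{H^{s+1}(\mathbb T^d)}^2$ over trigonometric polynomials $t$ of degree at most $L$. By the normal equations, the bilinear form $(\psi-S_L\psi,\phi)$ is symmetric, and its value at $\phi=\psi$ is the minimum. In particular the form is nonnegative.

The Fourier partial sum $t_0$ of $\mathsf E\psi$ satisfies $\|\psi-t_0\|\le CL^{-r}\|\psi\|_r$ and $\|t_0\|_{H^m(\mathbb T^d)}\le C_mL^{m-r}\|\psi\|_r$ for $m\ge r$. So the minimum is at most $CL^{-2r}\|\psi\|_r^2$. This gives the $L^2$ bound, and the Cauchy--Schwarz inequality for the form gives the bound in $\|\cdot\|_{-1}$. It also gives $\|S_L\psi-t_0\|_m\le C_mL^{m-r}\|\psi\|_r$ for $m=0$ and, by Bernstein's inequality on $\mathbb T^d$, for $m\ge s+1$. Interpolation on $\Omega$ covers the remaining $m$.
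\end{proof}

Define $I_L:\XX\to\XX$ by $\sigma(I_Lw)=S_L\sigma(w)$ and $\tau(I_Lw)=S_L\tau(w)$. Since $\|\sigma(w_e)\|_{s+1}+\|\tau(w_e)\|_s\le C$, Lemmas \ref{lem:stab} and \ref{lem:smooth} show that $e=I_Lw_e-w_e$ satisfies
\begin{equation}\label{primal}
L\|e^u\|_1+L\|R_1e\|+\|R_2e\|\le CL^{-s},\qquad [I_Lw_e]_m\le C_mL^{m-s}\quad(m\ge s).
\end{equation}
Next let $\Phi=(\Phi_1,\Phi_2)\in H^1(\Omega)^d\times H^1(\Omega)$ with $\|\Phi\|_1\le1$, and let $z=R^{-1}\Phi$. Both $\sigma(z)=\omega^{-1/2}\Phi_1$ and $\tau(z)=\Phi_2-(\omega-1)z^u$ are bounded in $H^1$. By the same lemmas, $z_\Phi=I_Kz$ satisfies, for $m\ge1$,
\begin{equation}\label{dual}
\|Rz_\Phi-\Phi\|\le CK^{-1},\qquad |z_\Phi|_*\le C,\qquad [z_\Phi]_m\le C_m\big(K^m\|\Phi_1\|_1+K^{m-1}\big).
\end{equation}

We now pass to networks. Let $\cC(a,B)$ be the set of functions $\int\rho(\ba\cdot\bx+b)\,d\vartheta(\ba,b)$, where $\vartheta$ is a signed measure on $\{|\ba|_1\le a,\ |b|\le3a\}$ of total variation at most $B$. This set is symmetric, convex and compact in $C^1(\overline\Omega)$, and it contains $\mathcal N(\mathfrak n,a,B)$. Its elements satisfy $\|v\|_m\le C_mBa^m$ when $a\ge1$.

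A function $v$, depending on $K$, \emph{has scale} $L$ if
\[
\|v\|_m\le C_mK^{2d+10}L^m\qquad\text{for all }m\ge0 .
\]
In every use the constants $C_m$ are deterministic and uniform over the functions considered. A quantity is $O(K^{-\infty})$ if it is $O(K^{-A})$ for every $A$. We write $v\simeq v'$ if $\|v-v'\|_m=O(K^{-\infty})$ for every $m$.

The next lemma combines Barron's Fourier argument \cite{Bar} with Carath\'eodory's theorem, which is familiar from convex neural networks \cite{Bach}. Sharp Sobolev rates for fixed sigmoidal dictionaries are proved in \cite{FW,LiMX}.

\begin{lemma}\label{lem:net}
\textup{(a)} If $v$ has scale $K_{i-1}$, where $i\in\{1,2\}$, then $v\simeq v'$ for some $v'\in\cC(K_i,CK_i\|v\|_d)$.

\textup{(b)} Fix $m$ and $A$, and let $K$ be large, $a\le K_2$ and $B\le K^{2d+10}$. Every $v\in\cC(a,B)$ is within $K^{-A}$ of $\mathcal N(\mathfrak n,a,B)$ in $H^m(\Omega)$.

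\textup{(c)} Under the hypotheses of \textup{(b)}, there is a set of at most $K^{d+\mu}$ neurons whose span is within $K^{-A}$ of every $v\in\cC(a,B)$ in $H^m(\Omega)$.
\end{lemma}

\begin{proof}
(a) The function $\psi(t)=\rho(t+1)-\rho(t-1)$ is even and decays exponentially with all its derivatives. The number $c_\rho=\int\psi(t)\cos t\,dt$ equals $2\pi\sin(1)/\sinh(\pi/2)$ for $\tanh$ and $2\pi\sin(1)/\sinh\pi$ for the logistic function. It is nonzero, and
\[
\cos(k\cdot\bx+\varphi)=c_\rho^{-1}\int_{\mathbb R}\psi(k\cdot\bx-b)\cos(b+\varphi)\,db .
\]
For $|k|_1\le K_i$, restricting the integral to $|b|\le2K_i$ gives an element of $\cC(K_i,CK_i)$. The error in $H^m(\Omega)$ is at most $C_mK_i^me^{-K_i}$.

Apply this to the terms with $|k|_1\le K_i$ in the Fourier series $\mathsf Ev=\sum_kc_k\cos(k\cdot\bx+\varphi_k)$, where $\sum|c_k|\le C\|v\|_d$. For every $j$, the remaining terms have $H^m$ norm at most $C_{m,j}K_i^{-j}\|v\|_{m+j}$. This is $O(K^{-\infty})$, because $K_{i-1}/K_i=K^{-\mu/(4d)}$.

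(b), (c) Fix $k\ge m$. Let $\mathcal Tv\in\mathbb R^D$ list the derivatives of $v$ of order at most $k$ on a grid of spacing $1/K_3$ covering $[0,1]^d$. Then $D+1\le C_kK_3^d\le K^{d+\mu}$ for large $K$. Let $\Sigma$ be the image under $\mathcal T$ of the admissible neurons; it is compact.

The vector $\mathcal Tv$ lies in the convex hull of $B\Sigma\cup(-B\Sigma)$. Carath\'eodory's theorem gives $v'\in\mathcal N(D+1,a,B)$ with $\mathcal Tv'=\mathcal Tv$. For (c), choose instead a basis of $\operatorname{span}\Sigma$ from $\Sigma$ with maximal volume. By Cramer's rule, every element of $\Sigma$ has coordinates in $[-1,1]$. So some combination $v'$ of the corresponding neurons, with coefficients in $[-B,B]$, has $\mathcal Tv'=\mathcal Tv$. In both cases Taylor's theorem gives
\[
\|v-v'\|_m\le C_k(D+1)BK_3^m(K_2/K_3)^{k+1},
\]
and it suffices to take $k$ large.
\end{proof}

Set
\[
\cC=\cM\big(\cC(K_1,K^{d+4})\times\cC(K_2,K^{2d+10})^d\big)\supset\mathcal P .
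\]
Let $w$ be either $I_Lw_e$ with $L\le K$, or $z_\Phi$. By \eqref{hardy}, \eqref{primal} and \eqref{dual}, $\|\cM^{-1}w\|_m\le C_mK^m$ for $m\ge1$. Since $CK_1K^d\le K^{d+2}$, Lemma \ref{lem:net}(a) gives
\begin{equation}\label{inside}
w\simeq w'\quad\text{for some }w'\in\cM\big(\cC(K_1,K^{d+2})^{d+1}\big)\subset K^{-2}\cC .
\end{equation}
Fix such a $w'$ for $w=I_Kw_e$, and call it $w_*$. It is deterministic. With $r^*=R(w_*-w_e)$, \eqref{primal} gives
\begin{equation}\label{app}
K\|w_*^u-w_e^u\|_1+K\|r_1^*\|+\|r_2^*\|\le CK^{-s}.
\end{equation}

\subsection{Statistical Error and Convergence Rate}
Let $N\ge K^{d+\mu}$, and put
\[
\eta=K^{-1}+\gamma,\qquad
\gamma=\begin{cases}(K^{d+\mu}/N)^{1/2}&\text{for equal weights},\\ N^{-1/2}&\text{for calibrated weights}.\end{cases}
\]
The following estimate is proved in Section \ref{sec:sta}.

\begin{theorem}\label{thm:sta}
There are an event $\mathcal G$ with $\mathbb P(\mathcal G^c)=O(K^{-\infty})$ and a random variable $\Xi\ge0$ with $\EE\,\Xi\le C\eta K^{-s}$ such that, on $\mathcal G$, all $w,z\in\XX$ of scale $K_2$ satisfy
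\begin{align}
|Q(Rw\cdot Rz)-(Rw,Rz)|&\le\min\{\tfrac12,C\eta\}\|Rw\|\|Rz\|+CK^{-2s-2},\label{S1}\\
|Q(r^*\cdot Rz)-(r^*,Rz)|&\le C\,\Xi\,(|z|_*+K^{-s-1}).\label{S2}
\end{align}
\end{theorem}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, let $\mathcal P$ be given by \eqref{class}, and let $N\ge K^{d+\mu}$. For each of the three boundary conditions and every solver,
\begin{align*}
\EE\|u_\cA-u_e\|_{H^1(\Omega)}&\le CK^{-s}(K^{-1}+\gamma)+C\,\EE\sqrt{\mathcal E_{opt}},\\
\EE\|\bp_\cA-\nabla u_e\|_{H(\dv;\Omega)}&\le CK^{-s}+C\,\EE\sqrt{\mathcal E_{opt}},
\end{align*}
where $C$ is independent of $K$, $N$ and $\mathfrak n$. In particular, if $K=\epsilon^{-1/(s+1)}$ and $\mathcal E_{opt}\le\epsilon^2$, then $\EE\|u_\cA-u_e\|_{H^1(\Omega)}\le C\epsilon$ provided that
\[
N\ge\begin{cases}\epsilon^{-(d+2+\mu)/(s+1)}&\text{for equal weights},\\ \epsilon^{-(d+\mu)/(s+1)}&\text{for calibrated weights and }d\ge2.\end{cases}
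\]
\end{theorem}

\begin{proof}
We always have $\|w_\cA-w_e\|_{\XX}\le CK^{2d+12}$, so $\mathcal G^c$ contributes $O(K^{-\infty})$ to the expectations. We work on $\mathcal G$. Let $\hat w$ minimize $\widehat{\mathcal L}$ over the convex set $\cC$, whose elements have scale $K_2$. Define
\[
\hat r=R(\hat w-w_e),\qquad\Psi(z)=Q(\hat r\cdot Rz),\qquad\Theta=(Q|r^*|^2)^{1/2},
\]
\[
Y=\Xi+\eta(\Theta+K^{-s})+K^{-2}\Theta^2 .
\]
Since $\lambda_i\le3/2$, \eqref{app} gives $\EE\Theta^2\le CK^{-2s}$. Hence $\EE Y\le C\eta K^{-s}$. Also $Y\ge K^{-s-1}$ and $Y\ge K^{-1}\Theta$.

\emph{Step 1: the residual in $L^2$.} Minimality gives $Q|\hat r|^2\le\Theta^2$, so $Q|R(\hat w-w_*)|^2\le4\Theta^2$. By \eqref{S1} and \eqref{app},
\begin{equation}\label{res}
\|R(\hat w-w_*)\|+\|\hat r\|\le C(\Theta+K^{-s}).
\end{equation}
Split $\hat r=R(\hat w-w_*)+r^*$ and apply \eqref{S1} and \eqref{S2}. For every $z\in\XX$ of scale $K_2$ we obtain
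\begin{equation}\label{transfer}
|(\hat r,Rz)-\Psi(z)|\le CY(|z|_*+K^{-s-1}).
\end{equation}

\emph{Step 2: approximate orthogonality.} Convexity of $\cC$ gives
\begin{equation}\label{VI}
\Psi(w-\hat w)\ge0\qquad\text{for all }w\in\cC .
\end{equation}
If $z\in\cC$, then $w_*\pm z/2\in\cC$, because $w_*\in\frac12\cC$. Therefore
\[
\tfrac12|\Psi(z)|\le\Psi(w_*-\hat w)=Q\big(\hat r\cdot(r^*-\hat r)\big)\le\tfrac14\Theta^2 .
\]
Consequently, if $z\simeq z'$ for some $z'\in K^{-2}\cC$, then
\begin{equation}\label{orth}
|\Psi(z)|\le K^{-2}\Theta^2+CK^{-s-2}\Theta\le C\min\{Y,Y^2\}.
\end{equation}

\emph{Step 3: the residual in the negative norm.} Let $\|\Phi\|_1\le1$. By \eqref{inside}, estimate \eqref{orth} applies to $z_\Phi$. With \eqref{dual}, \eqref{res} and \eqref{transfer}, this gives
\[
(\hat r,\Phi)\le CK^{-1}\|\hat r\|+|(\hat r,Rz_\Phi)|\le CY .
\]
Thus $\|\hat r\|_{-1}\le CY$.

\emph{Step 4: the error in $H^1$.} Write $\hat w=\cM(\hat v,\hat\bq)$ and $w_*=\cM(v_*,\bq_*)$, and let $\xi=\hat w^u-w_*^u$. Then $\|\xi\|_m\le C_mK^{d+4}K_1^m$, and
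\[
\Lambda\xi=\cM(\hat v-v_*,0)+\cM(0,\bq),\qquad\text{where }(0,\bq)=\cM^{-1}(0,\nabla y+\alpha\xi\bz).
\]
Taking $w=\cM(v_*,\hat\bq)$ in \eqref{VI} gives $\Psi(\cM(\hat v-v_*,0))\le0$. By \eqref{hardy} and \eqref{lift}, $\|\bq\|_m\le C_mK^{d+4}K_1^{m+1}$. So $\bq$ and $\Lambda\xi$ have scale $K_1$. Since $K_2\le K^{3/2}$ and $K_1^{d+1}\le K^{d+3/2}$, we have $K_2\|\bq\|_d\le CK^{2d+7}$. By Lemma \ref{lem:net}(a), estimate \eqref{orth} applies to $\cM(0,\bq)$. Hence $\Psi(\Lambda\xi)\le CY^2$, and \eqref{transfer} and \eqref{lift} give
\[
(\hat r,R\Lambda\xi)\le CY^2+CY\|\xi\|_1 .
\]
Apply Proposition \ref{prop:dec} with $e=\hat w-w_e$. By Step 3 and \eqref{app}, $c\|\xi\|_1^2\le CY^2+CY\|\xi\|_1$. It follows that $\|\hat w^u-w_e^u\|_1\le CY$.

\emph{Step 5: return to the network class.} By Lemma \ref{lem:net}(b), some $w'\in\mathcal P$ satisfies $\|R(w'-\hat w)\|_{L^\infty}\le CK^{-s-2}$. Thus $\inf_{\mathcal P}\widehat{\mathcal L}\le\widehat{\mathcal L}(\hat w)+CY^2$. By \eqref{VI},
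\[
Q|R(w_\cA-\hat w)|^2\le\widehat{\mathcal L}(w_\cA)-\widehat{\mathcal L}(\hat w)\le\mathcal E_{opt}+CY^2 .
\]
Now \eqref{S1} and Lemma \ref{lem:stab} give $\|w_\cA-\hat w\|_{\XX}\le C(\sqrt{\mathcal E_{opt}}+Y)$. Combine this with Step 4 for the first estimate and with \eqref{res} for the second, and take expectations. The stated sample sizes ensure $\gamma\le K^{-1}$.
\end{proof}

\section{Derivation of Statistical Error}\label{sec:sta}

\subsection{Random Quadrature}
Write $\Delta_Q\psi=Q\psi-\int_\Omega\psi$.

\begin{lemma}\label{lem:quad}
For both choices of weights,
\begin{equation}\label{var}
\EE|\Delta_Q\psi|^2\le CN^{-1}\|\psi\|^2\qquad\text{for every }\psi\in L^2(\Omega).
\end{equation}
Moreover, on an event $\mathcal G$ with $\mathbb P(\mathcal G^c)=O(K^{-\infty})$, all piecewise polynomials $\pi,\pi'$ of degree at most $\ell$ satisfy
\begin{equation}\label{gram}
|\Delta_Q(\pi\pi')|\le K^{-\mu/16}\gamma\,\|\pi\|\|\pi'\| .
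\end{equation}
\end{lemma}

\begin{proof}
Each cell lies in a ball of radius $h$. Since $\partial\Omega$ is smooth, it also contains a ball of radius $ch$. Equivalence of norms for polynomials of fixed degree gives
\[
\dim W\le\sup|\bpi|^2\le\Gamma:=Ch^{-d}=CK^{d+3\mu/4}.
\]
We use the matrix Chernoff inequality \cite[Theorem 1.1]{Tro}, as in \cite{CDL}. It states that the empirical Gram matrix $\sG$ of $\bpi$ at $M$ independent uniform points satisfies
\begin{equation}\label{chernoff}
\mathbb P(\|\sG-I\|_{op}>t)\le2\Gamma e^{-t^2M/(3\Gamma)},\qquad0<t<1 .
\end{equation}
For equal weights, \eqref{var} is the usual variance bound and holds for every $N$. Taking $M=N$ and $t=K^{-\mu/16}\gamma$ in \eqref{chernoff} gives \eqref{gram} with failure probability at most $2\Gamma\exp(-cK^{\mu/8})$.

For calibrated weights, let $\mathcal G$ be the event of success, and let $\mathcal G_j=\{\|\sG_j-I\|_{op}\le1/2\}$. Condition on half $j$ and suppose that $\mathcal G_j$ holds. For $\bX_i$ in that half, the function $k_i=\bpi(\bX_i)^T\sG_j^{-1}\bpi$ satisfies $|k_i|\le2\Gamma$ and $\sP k_i^2\le4\Gamma$. Since $1-\lambda_i=(\sP_{3-j}-\sP)k_i$ in \eqref{weights}, Bernstein's inequality bounds the probability of $|\lambda_i-1|>1/2$ by $2e^{-cN/\Gamma}$. Together with \eqref{chernoff} and $N/\Gamma\ge cK^{\mu/4}$, this gives
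\[
\mathbb P(\mathcal G^c)\le CNe^{-cN/\Gamma}=O(K^{-\infty}),
\]
uniformly in $N$.

Let $\Pi_j\psi=\bpi^T\sG_j^{-1}\sP_j(\bpi\psi)$ be the least-squares fit of $\psi$ from half $j$. On $\mathcal G$, \eqref{weights} gives
\begin{equation}\label{cross}
\Delta_Q\psi=\frac{|\Omega|}2\sum_{j=1}^2(\sP_{3-j}-\sP)(\psi-\Pi_j\psi).
\end{equation}
So $Q$ is exact on $W$, and the left side of \eqref{gram} vanishes.

To bound the second moment of \eqref{cross} on $\mathcal G$, we may subtract from $\psi$ its orthogonal projection onto $W$. Then $\sP(\bpi\psi)=0$, and
\[
\EE\big[1_{\mathcal G_j}\sP(\Pi_j\psi)^2\big]\le4\,\EE|\sP_j(\bpi\psi)|^2\le\frac{8\Gamma}N\,\sP\psi^2\le C\,\sP\psi^2 .
\]
In term $j$ of \eqref{cross}, use $1_{\mathcal G}\le1_{\mathcal G_j}$ and condition on half $j$. The other half is independent of it, so the second moment is at most $CN^{-1}\sP\psi^2$. On $\mathcal G^c$ the rule has equal weights, and the usual variance bound applies to the original $\psi$.
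\end{proof}

\subsection{Pointwise Bounds and Dual Norms}
For $L\ge2$ let $\kappa(L)=L^{d-2}$ if $d\ge3$, $\kappa(L)=\log L$ if $d=2$, and $\kappa(L)=1$ if $d=1$. For every integer $m>d$,
\begin{align}
\|\psi\|_{L^\infty}^2&\le C_mL^d\big(\|\psi\|^2+L^{-2m}\|\psi\|_m^2\big),\label{pt0}\\
\|\psi\|_{L^\infty}^2&\le C_m\kappa(L)\big(\|\psi\|_1^2+L^{2-2m}\|\psi\|_m^2\big).\label{pt1}
\end{align}
Both follow from the Cauchy--Schwarz inequality for the Fourier series of $\mathsf E\psi$, because
\[
\sum_{k\in\mathbb Z^d}\frac1{1+L^{-2m}|k|^{2m}}\le CL^d,\qquad
\sum_{k\in\mathbb Z^d}\frac1{1+|k|^2+L^{2-2m}|k|^{2m}}\le C\kappa(L).
\]

\begin{lemma}\label{lem:hilbert}
Let $Q$ satisfy \eqref{var}. Let $T$ be a deterministic linear map from a separable Hilbert space $Z$ to measurable functions on $\Omega$, with $|Tz(\bx)|\le F(\bx)\|z\|_Z$ for some $F\in L^2(\Omega)$. Then
\[
\EE\sup_{\|z\|_Z\le1}|\Delta_Q(Tz)|^2\le CN^{-1}\|F\|^2 .
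\]
\end{lemma}

\begin{proof}
For an orthonormal basis $(z_k)$, the supremum equals $\sum_k|\Delta_Q(Tz_k)|^2$, while $\sum_k|Tz_k(\bx)|^2\le F(\bx)^2$. Sum \eqref{var} over $k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sta}}
Take $\mathcal G$ from Lemma \ref{lem:quad}. The function $Rw\cdot Rz$ is a finite sum of terms $\pm\omega^j\psi\psi'$ with $j\in\{0,1,2\}$. Here $\psi$ is $w^u$, $\dv w^p$ or a component of $\sigma(w)$, and $\psi'$ is formed in the same way from $z$. Lemma \ref{lem:stab} gives $\|\psi\|\le C\|Rw\|$ and $\|\psi'\|\le C\|Rz\|$.

By Sobolev embedding and $K_2^{d+1}\le K^{d+2}$, we have $\|\mathsf E\psi\|_{C^k}\le C_kK^{3d+12}K_2^k$. Taylor expansion on each cell gives a piecewise polynomial $\pi$ of degree at most $\ell$ with
\[
\|\psi-\pi\|_{L^\infty}\le CK^{3d+12}(K_2h)^{\ell+1}\le CK^{-3d-2s-14}.
\]
Choose $\pi'$ for $\psi'$ likewise. Replacing $\psi,\psi'$ by $\pi,\pi'$ changes both $\Delta_Q(\omega^j\psi\psi')$ and $\|\psi\|\|\psi'\|$ by at most $CK^{-2s-2}$.

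Next replace the Lipschitz function $\omega^j$ by its value at the center of each cell. This costs at most $Ch(Q|\pi\pi'|+\int_\Omega|\pi\pi'|)$, which is at most $Ch\|\pi\|\|\pi'\|$ by the Cauchy--Schwarz inequality and \eqref{gram}. Applying \eqref{gram} once more, we obtain
\[
|\Delta_Q(Rw\cdot Rz)|\le C(h+K^{-\mu/16}\gamma)\|Rw\|\|Rz\|+CK^{-2s-2}.
\]
Since $h\le K^{-1}$ and $\gamma\le1$, this proves \eqref{S1} for large $K$.

For \eqref{S2}, give $Z=\{z\in\XX:[z]_m<\infty\}$ the Hilbert norm
\[
\|z\|_Z^2=\|\sigma(z)\|^2+\|\tau(z)\|_1^2+K_3^{2-2m}[z]_m^2 .
\]
Fix $m>d$ so large that $K_3^{1-m}K^{2d+10}K_2^{m+2}\le K^{-s-1}$. Then $\|z\|_Z\le C(|z|_*+K^{-s-1})$ for $z$ of scale $K_2$. For all $z\in Z$, Lemma \ref{lem:stab} gives $\|z^u\|_1\le C\|z\|_Z$. Apply \eqref{pt0} to $\sigma(z)$, and \eqref{pt1} to $\tau(z)$ and $z^u$, with $L=K_3$. This gives
\[
|r^*\cdot Rz|^2\le C\big(K_3^d|r_1^*|^2+\kappa(K_3)|r_2^*|^2\big)\|z\|_Z^2 .
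\]
Let $\Xi=\sup_{\|z\|_Z\le1}|\Delta_Q(r^*\cdot Rz)|$. By Lemma \ref{lem:hilbert}, \eqref{app} and $N\ge K^{d+\mu}$,
\[
\EE\,\Xi^2\le CN^{-1}\big(K_3^dK^{-2s-2}+\kappa(K_3)K^{-2s}\big)\le CK^{-2s}(K^{-2}+N^{-1})\le C\eta^2K^{-2s}.
\]
This completes the proof. \qed

\section{Optimization Error and Optimality of the Rate}\label{sec:opt}

Define
\[
\varepsilon_N=\begin{cases}N^{-(s+1)/d},&d\ge3,\\ N^{-(s+1)/2}\sqrt{\log N},&d=2,\\ N^{-s-1/2},&d=1.\end{cases}
\]
Thus $\varepsilon_N^2\asymp K^{-2s-d}\kappa(K)$ when $N\asymp K^d$.

\subsection{Stochastic Natural Gradient}
We use a damped form of the energy natural gradient of \cite{MZ}, with fresh samples at each step; see also \cite{GNT}. Repeated Monte Carlo correction of a residual comes from randomized $L^2$ approximation \cite{WW}, and its use on geometrically growing levels to avoid logarithms is due to Krieg \cite{Kri}.

Let $K=2^J$ and $m=s+d+2$. Fix at most $K^{d+\mu}$ hidden neurons by Lemma \ref{lem:net}(c), with $a=K_1$, $B=K^{d+2}$ and accuracy $K^{-s-2}$ in $H^{m+2}$. They do not depend on $f$ or $g$. Let $U$ be their span, and let $V=\cM(U^{d+1})$. By \eqref{inside},
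\begin{equation}\label{Vapp}
\inf_{w'\in V}[w-w']_m\le CK^{-s-2}\qquad\text{for }w=I_Lw_e\ (L\le K)\text{ and for }w=z_\Phi .
\end{equation}
Let $[\cdot,\cdot]_m$ be the inner product of $[\cdot]_m$, and put
\[
R^L=(LR_1,R_2),\qquad\langle w,z\rangle_L=(R^Lw,R^Lz)+L^{-2m}[w,z]_m,\qquad|w|_L^2=\langle w,w\rangle_L .
\]
Start from $w_0=0$. At step $j=1,\dots,J$, set $L=2^j$ and draw $A_0L^d$ new independent uniform points. Let $Q_j$ be their equal-weight rule, and define $w_j\in V$ by
\begin{equation}\label{step}
\langle w_j-w_{j-1},z\rangle_L=-Q_j\big(R^L(w_{j-1}-w_e)\cdot R^Lz\big)\qquad\text{for all }z\in V .
\end{equation}
The right side is $-\frac12$ times the derivative at $w_{j-1}$ of the empirical MIM loss, with its first term multiplied by $L^2$. So each step is one linear solve for the output weights, and it uses $f$ only at the new points.

\begin{theorem}\label{thm:ngd}
Let Assumption \ref{ass} hold, and let $A_0$ be a sufficiently large integer, independent of $J$. The iteration uses $N\asymp K^d$ samples in total. For each of the three boundary conditions, $(u_\cA,\bp_\cA)=w_J+G$ satisfies
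\[
\EE\big(\|u_\cA-u_e\|_{H^1(\Omega)}^2+\|\bp_\cA-\nabla u_e\|_{L^2(\Omega)}^2\big)\le C\varepsilon_N^2 .
\]
\end{theorem}

\begin{proof}
With $L=2^j$, write $e_j=w_j-w_e$ and
\[
\beta_j(z)=\Delta_{Q_j}(R^Le_{j-1}\cdot R^Lz),\qquad a_j^2=\EE\big(\|R^Le_j\|^2+L^{-2m}[w_j]_m^2\big).
\]
Then \eqref{step} becomes
\begin{equation}\label{step2}
(R^Le_j,R^Lz)=-L^{-2m}[w_j-w_{j-1},z]_m-\beta_j(z),\qquad z\in V .
\end{equation}

\emph{Step 1: the residual.} By \eqref{primal} and \eqref{Vapp}, there is a deterministic $w_j^*\in V$ with
\[
\|R^L(w_j^*-w_e)\|+L^{-m}[w_j^*]_m\le CL^{-s}.
\]
Equation \eqref{step2} can be rewritten as
\[
\langle w_j-w_j^*,z\rangle_L=(R^L(w_e-w_j^*),R^Lz)+L^{-2m}[w_{j-1}-w_j^*,z]_m-\beta_j(z).
\]
Taking $z=w_j-w_j^*$ gives
\[
|w_j-w_j^*|_L\le CL^{-s}+L^{-m}[w_{j-1}]_m+\sup_{z\in V,\ |z|_L\le1}|\beta_j(z)| .
\]
Apply \eqref{pt0} to $L\sigma(z)$ with order $m+1$, and to $\tau(z)$ and $z^u$ with order $m$. With Lemma \ref{lem:stab}, this gives $\|R^Lz\|_{L^\infty}^2\le CL^d|z|_L^2$. We also have $\|R^Le_{j-1}\|\le2\|R^{L/2}e_{j-1}\|$. By Lemma \ref{lem:hilbert}, applied conditionally on the earlier samples, the last supremum has second moment at most $C_0^2A_0^{-1}a_{j-1}^2$, with $C_0$ independent of $A_0$. Therefore
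\[
a_j\le C2^{-js}+\big(2^{-m}+C_0A_0^{-1/2}\big)a_{j-1}.
\]
For large $A_0$ the factor in parentheses is at most $2^{-s-1}$. Since $a_0=\|Rw_e\|\le C$, induction gives $a_j\le C2^{-js}$. In particular,
\begin{equation}\label{R1}
\EE\|R_1e_J\|^2\le K^{-2}a_J^2\le CK^{-2s-2}.
\end{equation}

\emph{Step 2: duality at the last step.} Give $V$ the Hilbert norm
\[
\|z\|_Z^2=K^2\|\sigma(z)\|_m^2+\|\tau(z)\|_1^2+K^{2-2m}[z]_m^2 .
\]
Sobolev embedding for $\sigma(z)$, and \eqref{pt1} for $\tau(z)$ and $z^u$, give $\|R^Kz\|_{L^\infty}^2\le C\kappa(K)\|z\|_Z^2$.

Let $\|\phi\|_1\le1$ and $\Phi=(0,\phi)$, so that $\sigma(z_\Phi)=0$. By \eqref{dual} and \eqref{Vapp}, there is $z\in V$ with $\|R^Kz-\Phi\|\le CK^{-1}$ and $\|z\|_Z\le C$. Insert this $z$ into \eqref{step2} with $j=J$, and take the supremum over $\phi$:
\[
\|R_2e_J\|_{-1}\le CK^{-1}\big(\|R^Ke_J\|+K^{-m}[w_J-w_{J-1}]_m\big)+C\sup_{\|z\|_Z\le1}|\beta_J(z)| .
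\]
Lemma \ref{lem:hilbert} and Step 1 now give
\[
\EE\|R_2e_J\|_{-1}^2\le CK^{-2s}\big(K^{-2}+K^{-d}\kappa(K)\big)\le CK^{-2s-d}\kappa(K).
\]
The theorem follows from this estimate, \eqref{R1} and \eqref{st1}.
\end{proof}

\subsection{Lower Bound}
The exponents below are those of \cite{Hei} for randomized methods and of \cite{Vyb,BDPS} for deterministic ones. We include the classical random sign argument of Bakhvalov to cover our boundary conditions and the logarithm for $d=2$.

\begin{theorem}\label{thm:lower}
Let $g=0$ and let $N$ be large. Consider any algorithm that knows $\Omega$, $\omega$ and $\alpha$, evaluates $f$ at no more than $N$ points, chosen adaptively and possibly at random, and returns $u_\cA\in H^1(\Omega)$. There is $f\in C_c^\infty(\Omega)$ with $\|f\|_{W^{s,\infty}}\le1$ such that
\[
\EE\|u_\cA-u_e\|_{H^1(\Omega)}\ge c\,\varepsilon_N .
\]
For a deterministic algorithm, $\varepsilon_N$ may be replaced by $N^{-s/d}$.
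\end{theorem}

\begin{proof}
Divide a fixed closed cube in $\Omega$ into $k^d$ equal subcubes, where $k=\lceil(2N)^{1/d}\rceil$. In the interior of subcube $i$ place a rescaled smooth bump $f_i\ge0$ with $\int f_i=ck^{-s-d}$. For small $c$, every signed sum of these bumps has $W^{s,\infty}$ norm at most $1$. Let $u_i$ be the solution with right-hand side $f_i$.

There is $\phi_i\in H_0^1(\Omega)$, equal to $1$ on subcube $i$, with $\|\phi_i\|_1^2\le C/\kappa(k)$. Take a rescaled cutoff if $d\ge3$, a truncated logarithm if $d=2$, and a fixed cutoff if $d=1$. From $b(u_i,\phi_i)=\int f_i$ we get $\|u_i\|_1^2\ge ck^{-2s-2d}\kappa(k)$.

Let $f=\sum_i\theta_if_i$ with independent uniform signs $\theta_i$. Condition on the internal randomness of the algorithm and on the signs of the subcubes whose interiors it visits. This fixes $u_\cA$ and the set $\mathcal I$ of the remaining indices, and $|\mathcal I|\ge k^d/2$. The signs in $\mathcal I$ are still independent and uniform. By symmetry, the conditional mean error is at least $\EE\|S\|_1$, where $S=\sum_{i\in\mathcal I}\theta_iu_i$. Expanding the norm gives $\EE\|S\|_1^4\le3(\EE\|S\|_1^2)^2$, so H\"older's inequality yields
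\[
(\EE\|S\|_1)^2\ge\tfrac13\sum_{i\in\mathcal I}\|u_i\|_1^2\ge ck^{-2s-d}\kappa(k)\ge c\,\varepsilon_N^2 .
\]
Hence some choice of signs has the asserted error.

For a deterministic algorithm, let $\mathcal I$ index the subcubes not visited when $f=0$. The two data $\pm\sum_{i\in\mathcal I}f_i$ give the same output. Testing with a fixed cutoff equal to $1$ on the whole cube shows that $\|\sum_{i\in\mathcal I}u_i\|_1\ge ck^{-s}$.
\end{proof}

\section{Conclusions and Extensions}\label{sec:end}

For $f\in H^s(\Omega)$, MIM with independent uniform samples can attain the optimal $H^1$ error $\varepsilon_N$ under all three boundary conditions. The natural gradient iteration attains it up to a constant. With calibrated weights, every near minimizer over a fully trainable shallow class attains it up to an arbitrarily small loss in the exponent. For $H^3$ solutions and $d\ge3$, the sample size of \cite{GFSD} drops from $\epsilon^{-Cd\log d}$ to the optimal order $\epsilon^{-d/2}$.

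Several questions remain. We do not know whether the exponent $(s+1)/(d+2)$ for equal weights can be improved when $s\le d/2$; for $s>d/2$, Theorem \ref{thm:main} with $N\asymp K^{d+\mu}$ already approaches the larger exponent $s/d$. We have not shown that ordinary gradient descent on all weights reaches the tolerance required in Theorem \ref{thm:main}. Finally, the constants depend on $d$ and $\mu$, and we have not optimized the arithmetic cost.

\begin{thebibliography}{99}

\bibitem{EY} W. E and B. Yu. The deep Ritz method: a deep learning-based numerical algorithm for solving variational problems. \emph{Commun. Math. Stat.} 6 (2018), 1--12.

\bibitem{SS} J. Sirignano and K. Spiliopoulos. DGM: A deep learning algorithm for solving partial differential equations. \emph{J. Comput. Phys.} 375 (2018), 1339--1364.

\bibitem{RPK} M. Raissi, P. Perdikaris and G. E. Karniadakis. Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations. \emph{J. Comput. Phys.} 378 (2019), 686--707.

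\bibitem{LZCC} L. Lyu, Z. Zhang, M. Chen and J. Chen. MIM: A deep mixed residual method for solving high-order partial differential equations. \emph{J. Comput. Phys.} 452 (2022), 110930.

\bibitem{LWDC} L. Lyu, K. Wu, R. Du and J. Chen. Enforcing exact boundary and initial conditions in the deep mixed residual method. \emph{CSIAM Trans. Appl. Math.} 2 (2021), 748--775.

\bibitem{LTYZ} L. Li, X.-C. Tai, J. Yang and Q. Zhu. A priori error estimate of deep mixed residual method for elliptic PDEs. \emph{J. Sci. Comput.} 98 (2024).

\bibitem{BGL} M. Bai, K. Gai and S. Lu. A mixed residual method for biharmonic equations in spectral Barron spaces. arXiv:2607.23080 (2026).

\bibitem{GFSD} K. Gu, P. Fang, Z. Sun and R. Du. Error analysis of mixed residual methods for elliptic equations. arXiv:2305.06193 (2023).

\bibitem{Lu} Y. Lu, H. Chen, J. Lu, L. Ying and J. Blanchet. Machine learning for elliptic PDEs: fast rate generalization bound, neural scaling law and minimax optimality. arXiv:2110.06897 (2021).

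\bibitem{TFZZ} N. Tepakbong, J. Fan, X. Zhou and D.-X. Zhou. $H^2(\Omega)$ a priori error bounds for boundary-adapted PINNs solving elliptic Dirichlet problems. arXiv:2607.19167 (2026).

\bibitem{LMS} L. Ling, S. Ma and Y. Sun. Stable admissible neural classes and convergent physics-informed neural networks. arXiv:2611.24355 (2026).

\bibitem{LMX} X. Liu, T. Mao and J. Xu. Optimal neural network approximation via empirical least squares with deterministic samples. arXiv:2608.06687 (2026).

\bibitem{Vyb} J. Vyb\'{\i}ral. Sampling numbers and function spaces. \emph{J. Complexity} 23 (2007), 773--792.

\bibitem{BDPS} A. Bonito, R. DeVore, G. Petrova and J. W. Siegel. Convergence and error control of consistent PINNs for elliptic PDEs. arXiv:2406.09217 (2024).

\bibitem{Hei} S. Heinrich. Randomized approximation of Sobolev embeddings, III. \emph{J. Complexity} 25 (2009), 473--507.

\bibitem{CK} Z. Cai and J. Ku. The $L^2$ norm error estimates for the div least-squares method. \emph{SIAM J. Numer. Anal.} 44 (2006), 1721--1734.

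\bibitem{OGC} C. J. Oates, M. Girolami and N. Chopin. Control functionals for Monte Carlo integration. \emph{J. R. Stat. Soc. Ser. B} 79 (2017), 695--718.

\bibitem{MN} G. Migliorati and F. Nobile. Stable high-order randomized cubature formulae in arbitrary dimension. \emph{J. Approx. Theory} 275 (2022), 105706.

\bibitem{CLMM} Z. Cai, R. Lazarov, T. A. Manteuffel and S. F. McCormick. First-order system least squares for second-order partial differential equations: Part I. \emph{SIAM J. Numer. Anal.} 31 (1994), 1785--1799.

\bibitem{Bar} A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory} 39 (1993), 930--945.

\bibitem{Bach} F. Bach. Breaking the curse of dimensionality with convex neural networks. \emph{J. Mach. Learn. Res.} 18(19) (2017), 1--53.

\bibitem{FW} Z. Fu and Y. Wang. Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks. arXiv:2608.19797 (2026).

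\bibitem{LiMX} J. Li, T. Mao and J. Xu. Sharp Sobolev approximation on general domains by linearized shallow networks with analytic activations. arXiv:2608.18520 (2026).

\bibitem{Tro} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12 (2012), 389--434.

\bibitem{CDL} A. Cohen, M. A. Davenport and D. Leviatan. On the stability and accuracy of least squares approximations. \emph{Found. Comput. Math.} 13 (2013), 819--834.

\bibitem{MZ} J. M\"uller and M. Zeinhofer. Achieving high accuracy with PINNs via energy natural gradient descent. \emph{Proc. 40th International Conference on Machine Learning}, 2023.

\bibitem{GNT} R. Gruhlke, A. Nouy and P. Trunschke. Optimal sampling for stochastic and natural gradient descent. arXiv:2402.03113 (2024).

\bibitem{WW} G. W. Wasilkowski and H. Wo\'zniakowski. The power of standard information for multivariate approximation in the randomized setting. \emph{Math. Comp.} 76 (2007), 965--988.

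\bibitem{Kri} D. Krieg. Optimal Monte Carlo methods for $L^2$-approximation. \emph{Constr. Approx.} 49 (2019), 385--403.

\end{thebibliography}

\end{document}
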